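# Sharp Thresholds for the Robustness of Langevin Dynamics to Score Function Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how poor an initialization and how long a run Langevin dynamics tolerates when its score estimate has $L^p$ error $\varepsilon$. Suppose the target satisfies a Log-Sobolev Inequality with constant 1 and the estimate is $L$-Lipschitz, or only one-sided $L$-Lipschitz. Put $\kappa=1+1/L$. Up to factors $\varepsilon^{o(1)}$, the dynamics samples correctly from every $\varepsilon^{-p\kappa^2}$-warm start and stays correct until time $\varepsilon^{-p\kappa}$, in every dimension. Gaussian examples show that both exponents are optimal, and that no other algorithm can improve the first. This identifies the best possible error exponent in the standard normal initialization lower bound of Cao, Chen, Sridharan and Wu. We also find the safe time horizon when no Lipschitz bound is imposed. For $p=2$, the worst-case Total Variation error from a fresh sample is $1-e^{-\varepsilon^2T/4}+O(\varepsilon)$ at time $T$, for every target satisfying a Poincaré Inequality.

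## 1 Introduction

Score-based samplers produce a draw from a target distribution $\pi$ on $\mathbb R^d$ by following a vector field learned from data. Langevin dynamics uses one field, an estimate $\hat s$ of $\nabla\log\pi$. Diffusion models use one field per noise level, and they succeed under mild assumptions when all of these are accurate in $L^2$ (Chen et al., 2023).

Cao et al. (2026) showed that Langevin dynamics has no such guarantee. For a Gaussian target, a Lipschitz estimate with $L^p$ error $e^{-\Omega(d)}$ can keep the process far from $\pi$ in Total Variation (TV) distance for an exponentially long time. This happens from a standard normal initialization (their Theorem 1) and from the training data (their Theorem 7), so they recommend initializing at fresh samples. Their Theorem 11 states that every initialization can fail as $t\to\infty$, without a rate.

**Our focus:** These results leave open how small the error in such examples can be, and how soon a good initialization can fail.

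> **Main Question:** *Given an $L^p$ score error $\varepsilon$, from which initializations, and for how long, is Langevin dynamics guaranteed to be correct?*

The closest earlier results are the following.

- Lee et al. (2022, Theorem 2.1) prove convergence of the discretized dynamics under a Log-Sobolev Inequality when the initial $\chi^2$ divergence is below roughly $\varepsilon^{-2}$. Their proof discards every trajectory that meets the region where $\hat s$ is inaccurate. They also show that the stationary law can be far from $\pi$. Cao et al. observe that their own example matches this guarantee except for the constant in the exponent.
- From fresh samples, Girsanov's Theorem gives TV error $O(\varepsilon\sqrt T)$; see Koehler and Vuong (2023) and Koehler et al. (2024). Giapitzakis et al. (2026) improve this to $O(\varepsilon+\varepsilon^2T)$ for reverse diffusions under a Poincaré Inequality. That setting includes stationary Langevin dynamics for $N(0,I_d)$. Both bounds become vacuous at $T\approx\varepsilon^{-2}$.
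- Yang and Wibisono (2022) obtain bounds for all times when the error is sub-Gaussian. Gu et al. (2026) use two separated Gaussians to show that no algorithm given only $\hat s$ succeeds under $L^p$ error. Their model supplies no warm start.

### 1.1 Main Results

We normalize the Log-Sobolev or Poincaré constant to 1 and write $\kappa=1+1/L$.

1. **Theorem 1, Subsection 3.1:** With a one-sided $L$-Lipschitz estimate, Langevin dynamics tolerates warmness $\varepsilon^{-p\kappa^2+o(1)}$ and time horizon $\varepsilon^{-p\kappa+o(1)}$. The bound is dimension-free, and $\hat s$ need not be a gradient.
2. **Theorem 2, Subsection 3.1:** Both exponents are optimal for Gaussian targets. Beyond the warmness threshold, no algorithm can succeed.
3. **Corollary 3, Subsection 3.2:** For target $N(\mu,I_d)$ and initialization $N(0,I_d)$, the critical score error is $\exp\big(-(1+o(1))\|\mu\|^2/(2p\kappa^2)\big)$.
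4. **Theorems 4 and 5, Subsection 3.3:** Without a Lipschitz bound, a fresh sample is safe for time of order $\varepsilon^{-p}\log^{p/2-1}(1/\varepsilon)$ if $p\ge2$. It is safe for no positive time if $p<2$ and $d\ge2$. For $p=2$ we find the exact error curve.

**Significance of our results:** Our main result is Theorem 1 with its matching lower bounds. For $p=2$ and $L=1$, the thresholds are $\varepsilon^{-8}$ for warmness and $\varepsilon^{-4}$ for time, while the earlier $L^2$ analyses stop at $\varepsilon^{-2}$ for both. The gain comes from trajectories that enter the inaccurate region and return from it.

The result also locates the cause of failure from a poor initialization. Among all procedures given a Lipschitz score estimate and a warm start, Langevin dynamics already has the optimal worst-case warmness exponent. All our results concern continuous time.

## 2 Background and Notation

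**Notation:** We write $\pi(F)=\int F\,d\pi$, $\|\cdot\|_p$ for the $L^p(\pi)$ norm, $\|\cdot\|$ for the Euclidean norm, and $\mathcal L(X)$ for the law of $X$. A law $\nu$ is *$M$-warm* if $\nu\le M\pi$. A fresh sample has law $\pi$, so it is 1-warm.

### 2.1 Langevin Dynamics

A *target* $\pi$ has a positive density and a Lipschitz score $s=\nabla\log\pi$. None of our stated bounds depends on the Lipschitz constant of $s$. The exact dynamics has generator $\mathcal A=\Delta+s\cdot\nabla$, semigroup $P_t$, and Dirichlet form $\mathcal E(F,G)=\pi(\nabla F\cdot\nabla G)$ on $H^1(\pi)$. We write $\mathcal E(F)=\mathcal E(F,F)$. The Poincaré and Log-Sobolev Inequalities are

$$\mathrm{Var}_\pi(F)\le\mathcal E(F)\quad\text{(PI)},\qquad\qquad \mathrm{Ent}_\pi(F^2)\le2\mathcal E(F)\quad\text{(LSI)}.$$

Every 1-strongly log-concave target satisfies (LSI), and (LSI) implies (PI) (Bakry et al., 2014). If the right sides carry a factor $1/\alpha$, rescaling gives our results with $(L,\varepsilon,T)$ replaced by $(L/\alpha,\varepsilon/\sqrt\alpha,\alpha T)$.

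### 2.2 Score Estimates

A *score estimate* is a locally Lipschitz field $\hat s$ for which

$$dX_t=\hat s(X_t)\,dt+\sqrt2\,dB_t\tag{1}$$

does not explode. We write $\hat P_t$ for the semigroup of (1) and $b=\hat s-s$ for the error. The estimate is *one-sided $L$-Lipschitz* if

$$\langle\hat s(x)-\hat s(y),x-y\rangle\le L\|x-y\|^2\quad\text{for all }x,y.$$

Every $L$-Lipschitz field has this property.

## 3 Main Results

### 3.1 Lipschitz score estimates

**Theorem 1 (Warm Start and Time Horizon Guarantee).** *Fix $p\ge1$, $L>0$ and $\zeta>0$, and let $\kappa=1+1/L$. There are $c,C,\varepsilon_0>0$, depending only on $p,L,\zeta$, with the following property. Let $\pi$ satisfy (LSI), let $\hat s$ be one-sided $L$-Lipschitz with $\|b\|_p\le\varepsilon\le\varepsilon_0$, and let $\mathcal L(X_0)$ be $M$-warm. Then for all $T\ge C\log(1/\varepsilon)$,*

$$\mathrm{TV}(\mathcal L(X_T),\pi)\le\varepsilon^c+M\varepsilon^{p\kappa^2-\zeta}+T\varepsilon^{p\kappa-\zeta}.$$

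In the next Theorem, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $d$, $T$ and the initialization.

**Theorem 2 (Matching Lower Bounds).** *Fix $p,L,\zeta$ as above, let $\varepsilon$ be small enough, and put $R=\sqrt{2p\log(1/\varepsilon)}$. For $\pi=N(0,I_d)$, the gradient field*

$$\hat s(x)=-x+(1+L)\,\mathrm{sgn}(x_1)\,(|x_1|-R)_+\,e_1$$

*is one-sided $L$-Lipschitz, is $\max(1,L)$-Lipschitz, and has $L^p$ error at most $\varepsilon$. Moreover:*

1. *Long runs fail: from every initialization, $\mathrm{TV}(\mathcal L(X_T),\pi)\ge1-o(1)$ for all $T\ge\varepsilon^{-p\kappa-\zeta}$.*
2. *Cold starts fail: from some $\varepsilon^{-p\kappa^2-\zeta}$-warm initialization, the same bound holds for all $T\ge0$.*
3. *No algorithm does better: let $\pi_\pm=N(\pm\kappa Re_1,I_d)$. There is a field $\tilde s$ with the same Lipschitz properties and with $L^p$ error at most $\varepsilon$ for both targets. There is also a law $\nu$ that is $\varepsilon^{-p\kappa^2-\zeta}$-warm for both. Any output law determined by $(\tilde s,\nu)$ has TV distance at least $\frac12-o(1)$ from one of $\pi_\pm$.*

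**Proof ideas of Theorems 1 and 2:** For the Gaussian, the error budget $\varepsilon^p=e^{-R^2/2}$ allows the score to be wrong beyond $|x_1|=R$. The restoring force there is $R$, and a field of slope $L$ needs a further distance $R/L$ to cancel it. The top of the barrier is therefore at $\kappa R$, which gives the warmness exponent. Its height is $\kappa R^2/2$, which gives the time exponent.

Theorem 1 says that no geometry in any dimension is worse. Over these horizons the process may visit the inaccurate region many times, so we cannot compare its path with that of the exact dynamics. Instead, we use (LSI) to build a function $w$ that detects the inaccurate region and certifies a restoring force of about $R$ near it (Lemma 9).

We then couple $X$ to a companion process $Y$ that follows the true score, is attracted to $X$, and is pushed down the gradient of $w$. The error is only ever evaluated at $Y$, and the one-sided Lipschitz condition controls $X-Y$. The full proofs are in Section 6.

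### 3.2 Standard normal initialization

**Corollary 3 (The Constant in the Exponent).** *Let $\pi=N(\mu,I_d)$ and $X_0\sim N(0,I_d)$. Fix $p\ge1$ and $L,A>0$, and consider one-sided $L$-Lipschitz estimates with $L^p$ error at most $e^{-A\|\mu\|^2}$. Put*

$$A_*=\frac1{2p}\Big(\frac L{1+L}\Big)^2.$$

*There are $c,C>0$, depending only on $p,L,A$, such that for $\|\mu\|\ge C$:*

1. *If $A<A_*$, some such estimate gives $\mathrm{TV}(\mathcal L(X_T),\pi)\ge1-e^{-c\|\mu\|^2}$ for all $T\ge0$. It is $L$-Lipschitz if $L\ge1$.*
2. *If $A>A_*$, every such estimate gives $\mathrm{TV}(\mathcal L(X_T),\pi)\le e^{-c\|\mu\|^2}$ for $C\|\mu\|^2\le T\le e^{c\|\mu\|^2}$.*

Theorem 1 of Cao et al. (2026) has $\|\mu\|=7\sqrt d$. With Lipschitz constant $L\ge1$, its score error can thus be lowered to $e^{-(49A_*-o(1))d}$ and no further.

### 3.3 General score estimates and general target distributions

We now drop the bound on the Lipschitz constant.

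**Theorem 4 (Exact Error Curve for $p=2$).** *For every target $\pi$ and every $\varepsilon>0$, there is a gradient estimate $\hat s_\varepsilon$ with $L^2$ error at most $\varepsilon$ such that:*

1. *For every fixed initialization, $\mathrm{TV}(\mathcal L(X_T),\pi)\to1$ as $T\to\infty$. Also, for every $t>0$,*
$$\liminf_{\varepsilon\to0}\mathrm{TV}(\mathcal L(X_{t/\varepsilon^2}),\pi)\ge1-e^{-t/4}.$$
2. *If $\pi$ satisfies (PI) and $X_0\sim\pi$, then for all $T\ge0$,*
$$1-e^{-\varepsilon^2T/4}-\varepsilon/2\ \le\ \mathrm{TV}(\mathcal L(X_T),\pi)\ \le\ 1-e^{-\varepsilon^2T/4}+5\varepsilon.$$
*The upper bound holds for every estimate with $L^2$ error at most $\varepsilon$.*

Part 1 adds a rate to Theorem 11 of Cao et al. (2026) and removes its dissipativity assumption, by an independent proof. Part 2 shows that the rate is exact.

**Theorem 5 (Other Exponents).** *Let $X_0\sim\pi$.*

1. *Let $p>2$, let $\varepsilon\le\varepsilon_0(p)$, and put $T_p=\varepsilon^{-p}\log^{p/2-1}(1/\varepsilon)$. Under (LSI), every estimate with $\|b\|_p\le\varepsilon$ satisfies*
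$$\mathrm{TV}(\mathcal L(X_T),\pi)\le9\varepsilon+C_pT/T_p.$$
*For $\pi=N(0,I_d)$, some such estimate satisfies $\mathrm{TV}(\mathcal L(X_T),\pi)\ge1-C_pT_p/T-o(1)$ for all $T>0$, where $o(1)$ refers to $\varepsilon\to0$.*
2. *Let $1\le p<2$ and $d\ge2$. For every target and every $\varepsilon>0$, some gradient estimate with $\|b\|_p\le\varepsilon$ satisfies $\mathrm{TV}(\mathcal L(X_T),\pi)\ge1-\varepsilon$ for all $T\ge\varepsilon$.*

We prove Theorems 4 and 5 in Section 7.

## 4 Conclusion

The warmness and time exponents of Langevin dynamics are determined by $p$ and by the ratio $L/\alpha$. Halfspace traps for a Gaussian are the worst case in every dimension. We have not optimized the term $\varepsilon^c$ or the subpolynomial factors in Theorem 1. We also leave open the corresponding thresholds at a fixed step size.

## 5 Technical Preliminaries

We use the interior $W^{2,q}$, Schauder and Harnack estimates for elliptic equations (Gilbarg and Trudinger, 2001). We also use two standard facts about (1).

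- For bounded continuous $\psi$, the function $\hat P_t\psi(x)$ is jointly continuous and solves the backward Kolmogorov equation classically for $t>0$.
- For bounded $b$, $\hat P_t$ is the analytic semigroup on $L^2(\pi)$ associated with the form $\mathcal E(F,G)-\pi(G\,b\cdot\nabla F)$.

Throughout this Section, $\pi$ satisfies (LSI). The first Lemma is a standard Faber–Krahn inequality.

**Lemma 6.** *If $F\in H^1(\pi)$ and $\pi(F\ne0)\le m$, then $\mathcal E(F)\ge\frac12\log(1/m)\,\pi(F^2)$.*

*Proof.* Jensen's Inequality gives $\mathrm{Ent}_\pi(F^2)\ge\pi(F^2)\log(1/m)$. Apply (LSI). ∎

**Lemma 7.** *Let $\gamma\in(0,1)$ and $R\ge R_0(\gamma)$. If $S$ is closed and $\pi(S^C)\le e^{-R^2/2}$, then for every integer $j\ge0$,*

$$\pi(\mathrm{dist}(\cdot,S)>j)\le e^{-(R+(1-\gamma)j)^2/2}.$$

*Proof.* Let $G=\exp\big(\frac{R-1}2\min\{\mathrm{dist}(\cdot,S),1\}\big)$. Lemma 6 applied to $G-1$ gives $R\|G-1\|_2\le(R-1)\|G1_{S^C}\|_2$. Also $\|G1_{S^C}\|_2\le\|G-1\|_2+e^{-R^2/4}$. Hence $\|G1_{S^C}\|_2\le Re^{-R^2/4}$, and for large $R$,

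$$\pi(\mathrm{dist}(\cdot,S)>1)\le R^2e^{-R^2/2-R+1}\le e^{-(R+1-\gamma)^2/2}.$$

Now iterate, replacing $S$ by its closed 1-neighborhood and $R$ by $R+1-\gamma$. ∎

The next Lemma says that, for a given test function, a short run is accurate from most starting points.

**Lemma 8.** *Let $\hat s$ be one-sided $L$-Lipschitz with $\|b\|_p\le\varepsilon\le1/e$. Let $\varphi:\mathbb R^d\to[0,1]$ be continuous, put $t_0=p\log(1/\varepsilon)$, and define*

$$D^*(x)=\sup_{t_0+1\le t\le t_0+2}|\hat P_t\varphi(x)-\pi(\varphi)|.$$

*Then $D^*\le1$ is $(L+1)$-Lipschitz, and $\pi(D^*>3\eta)\le C_{p,L}(t_0\varepsilon)^p\eta^{-p-4}$ for all $\eta\in(0,1)$.*

*Proof.* Put $K=L+1$. We first show that

$$\mathrm{Lip}(\hat P_t\varphi)\le K/\sqrt{\min(t,1)}.\tag{2}$$

This is coupling by change of measure (Arnaudon et al., 2006). For $t\le1$, run (1) from $x$ and $y$ with the same noise. Until the copies meet, add to the second a drift of size $(L+1/t)\|x-y\|$ pointing at the first. Their distance decreases at rate at least $\|x-y\|/t$, so they meet by time $t$. By Girsanov's Theorem, the added drift costs relative entropy at most $K^2\|x-y\|^2/(4t)$. Pinsker's Inequality gives (2), and the semigroup property extends it to $t>1$. In particular, $D^*$ is $K$-Lipschitz.

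For bounded continuous $\psi$, Itô's formula for $\hat P_{t-u}\psi$ along the exact dynamics gives

$$|\hat P_t\psi-P_t\psi|\le\int_0^t\mathrm{Lip}(\hat P_{t-u}\psi)\,P_u\|b\|\,du.\tag{3}$$

Thus $\|\hat P_{t_0}\varphi-P_{t_0}\varphi\|_p\le K(t_0+2)\varepsilon$. By (PI), $\|P_{t_0}\varphi-\pi(\varphi)\|_2\le\varepsilon^p$. Put $D=\hat P_{t_0}\varphi-\pi(\varphi)$ and $E=\{|D|>\eta\}$. Markov's Inequality gives $\pi(E)\le C_{p,L}(t_0\varepsilon)^p\eta^{-p-2}$.

Now apply (3) to $D$. For each $t\in[1,2]$, almost everywhere,

$$|\hat P_tD|\le\eta+H+K\int_0^2P_u\|b\|\,du,\qquad H:=P_11_E+\int_1^2|\mathcal AP_u1_E|\,du.$$

By continuity in $t$, the right side also bounds $D^*$ almost everywhere. The spectral theorem gives $\|H\|_2\le2\sqrt{\pi(E)}$, and the last term has $L^p$ norm at most $2K\varepsilon$. Apply Markov's Inequality to each of these two terms. ∎

### 5.1 The key Lemma

Lyapunov functions have been derived from functional inequalities before, for example by Cattiaux et al. (2013). We need one that absorbs an arbitrary small source $f$ and has the sharp coefficient $R$ in front of the gradient.

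**Lemma 9.** *Fix $\theta\in(0,1/10)$ and let $0<\delta\le\delta_0(\theta)$. Put $\ell=\log(1/\delta)$ and $R=\sqrt{2(1-7\theta)\ell}$. Let $f\ge0$ be locally Lipschitz with $\pi(f)\le\delta$. Then there is a nonnegative $w\in C^2(\mathbb R^d)$ with $\pi(w)\le e^{-R^2/2}$ such that, on $\{w\le\ell\}$,*

$$\mathcal Aw+\|\nabla w\|+w+f\le e^{-R^2/2},\tag{4}$$

$$\mathcal Aw+R\|\nabla w\|+w+f\le1/R.\tag{5}$$

*Proof.* Constants $C$ depend only on $\theta$. Set

$$a=2/\theta,\qquad\Lambda=(1-5\theta)\ell/2,\qquad m=\delta^{1-3\theta},\qquad\tau_0=\delta^{1-4\theta},\qquad\tau=\delta^\theta.$$

For small $\delta$ we have $m\le\tau_0\le\tau/2\le1/4$. Let $N(v)=2a(v-\tau_0)_++\Lambda(v-\tau)_+$. We first find $v\ge0$ with $\pi(v)\le m$ and

$$-\mathcal Av+av=f(1-v)+N(v).\tag{6}$$

**Monotone iteration:** Equip $\mathcal H=H^1(\pi)\cap L^2(f\pi)$ with the inner product $Q(v,\phi)=\mathcal E(v,\phi)+\pi((a+f)v\phi)$. Let $v_0=0$, and define $v_{j+1}\in\mathcal H$ by

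$$Q(v_{j+1},\phi)=\pi\big((f+N(v_j))\phi\big)\quad\text{for all }\phi\in\mathcal H.\tag{7}$$

The right side is a bounded functional because $f\in L^1(\pi)$ and $v_j\in L^2(\pi)$. Since $N$ is nondecreasing, testing the difference of consecutive equations with $(v_j-v_{j+1})_+$ shows inductively that $v_{j+1}\ge v_j$.

**The iterates stay small:** Assume $\pi(v_j)\le m$. Write $v=v_j$, $y=(v-\tau)_+$ and $z=(v-\tau_0)_+$. Monotonicity of the iterates and $2az-av\le az$ give

$$\mathcal E(v,\phi)\le\pi\big([f(1-v)+az+\Lambda y]\,\phi\big)\quad\text{for }0\le\phi\in\mathcal H.\tag{8}$$

Define

$$I_y=\pi(y^2),\qquad I_z=\tau^{1-\theta}\pi(z^{1+\theta}),\qquad J=\pi(yv).$$

First take $\phi=y$. Since $\pi(y>0)\le m/\tau=\delta^{1-4\theta}$, Lemma 6 gives $\mathcal E(y)\ge(\Lambda+\theta\ell/2)I_y$. Using $(1-v)y\le1$, we obtain

$$\tfrac12\theta\ell\,I_y\le\delta+aJ.\tag{9}$$

Next take $\phi=(z+\iota)^\theta-\iota^\theta\le z^\theta$, where $\iota>0$. The left side of (8) equals

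$$\frac{4\theta}{(1+\theta)^2}\,\mathcal E\big((z+\iota)^{(1+\theta)/2}-\iota^{(1+\theta)/2}\big).$$

Apply Lemma 6 with $\pi(z>0)\le m/\tau_0=\delta^\theta$, let $\iota\to0$, and multiply by $\tau^{1-\theta}$. Since $(1-v)\phi\le1$, and $\tau^{1-\theta}z^\theta\le v$ on $\{y>0\}$, we obtain

$$\theta^2\ell\,I_z\le\delta+aI_z+\tfrac12\ell J.\tag{10}$$

On $\{y>0\}$ we have $z\ge\tau/2$, so $\tau^2\pi(y>0)\le4I_z$. By Cauchy–Schwarz,

$$J=I_y+\tau\pi(y)\le I_y+2\sqrt{I_yI_z}\le2\theta^{-2}I_y+\theta^2I_z.$$

For large $\ell$, substituting this into (10) gives $I_z\le C(\delta+I_y)$. Then (9) gives $\ell I_y\le C(\delta+I_y)$. Hence $I_y\le\delta$ and $I_z\le C\delta$, so

$$\pi(z)\le(C\delta/\tau)^{1/(1+\theta)}\le C\delta^{1-2\theta}.$$

Taking $\phi=1$ in (7) now gives $a\,\pi(v_{j+1})\le\delta+(2a+\Lambda)\pi(z)\le am$. This closes the induction.

We have also shown that $\|v_j\|_2\le\tau+\sqrt\delta$, so by (7) the iterates are bounded in $\mathcal H$. They converge in $L^2(\pi)$, and weakly in $\mathcal H$, to a weak solution $v\ge0$ of (6) with $\pi(v)\le m$. The right side of (6) is locally Lipschitz in $(x,v)$ and grows linearly in $v$. Interior $W^{2,q}$ and Schauder estimates therefore give $v\in C^2$.

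**Constructing $w$:** Put $u=v+\tau_0$ and again $y=(v-\tau)_+$. Equation (6) implies

$$\mathcal Av\le-au+3a\tau_0-f(1-v)-\Lambda y.\tag{11}$$

Define

$$w=\Theta(u),\qquad\Theta(t)=2\ell\int_0^tr^{-\theta}(r+\tau)^{2\theta-1}\,dr.$$

The function $\Theta$ is increasing and concave, with

$$k(t):=-\frac{\Theta''(t)}{\Theta'(t)}=\frac\theta t+\frac{1-2\theta}{t+\tau}.$$

We use three further properties.

- We have $\Theta'\ge2\ell$ on $(0,\frac12]$. So $w\le\ell$ implies $u\le\frac12$ and $\Theta'(u)(1-v)\ge1$.
- The function $t^{1-\theta}\Theta'(t)=2\ell\,(t/(t+\tau))^{1-2\theta}$ is increasing and at most $2\ell$. So $\theta\,\Theta(t)\le t\Theta'(t)\le2\ell t^\theta$.
- We have $\Theta'(t)\le2\ell t^{-\theta}/\tau$. So both $3a\tau_0\Theta'(u)$ and $\Theta(2\tau_0)$ are at most $C\ell\delta^{1-6\theta}\le\delta^{1-7\theta}=e^{-R^2/2}$.

By Jensen's Inequality, $\pi(w)\le\Theta(2\tau_0)\le e^{-R^2/2}$.

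For any $\xi\ge0$, the chain rule gives

$$\mathcal Aw+\xi\|\nabla w\|=\Theta'(u)\big[\mathcal Av-k(u)\|\nabla v\|^2+\xi\|\nabla v\|\big]\le\Theta'(u)\Big[\mathcal Av+\frac{\xi^2}{4k(u)}\Big].$$

Combining this with (11) and the three properties, we find that on $\{w\le\ell\}$,

$$\mathcal Aw+\xi\|\nabla w\|+w+f\le e^{-R^2/2}+\Theta'(u)\Big[\frac{\xi^2}{4k(u)}-\frac u\theta-\Lambda y\Big].$$

For $\xi=1$ the bracket is negative, because $k(u)\ge\theta/u$. This proves (4).

Now let $\xi=R$. If $u\le\tau$, the bracket is at most $R^2u/(4\theta)$. If $u>\tau$, then $R^2\le4(1-2\theta)\Lambda$ shows that it is at most $\Lambda(u+\tau-y)\le3\Lambda\tau$. In both cases it is at most $(\ell/\theta)\min(u,\tau)$. By concavity and the second property, its product with $\Theta'(u)$ is at most $2\ell^2\delta^{\theta^2}/\theta$. This proves (5) for small $\delta$. ∎

## 6 Proofs of Theorems 1 and 2

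### 6.1 Proof of Theorem 1

Fix $\gamma\in(0,1/10)$, to be chosen at the end. Constants depend only on $p,L,\gamma$, and $\varepsilon$ is small in terms of these. It suffices to bound $|\mathbb E\varphi(X_T)-\pi(\varphi)|$ uniformly over continuous $\varphi:\mathbb R^d\to[0,1]$.

Take $D^*$ and $t_0$ from Lemma 8, and set

$$\eta=\varepsilon^\gamma,\qquad f=(\|b\|-\eta)_++(D^*-3\eta)_+.$$

The first term has mean at most $\varepsilon^p\eta^{1-p}$. With Lemma 8, this gives $\pi(f)\le\delta:=\varepsilon^{p-(p+5)\gamma}$. Apply Lemma 9 with $\theta=\gamma$ to obtain $w$ and $R$. Then

$$e^{-R^2/2}=\varepsilon^{p'},\qquad p'=(1-7\gamma)\big(p-(p+5)\gamma\big).$$

Put $L_1=L+\gamma$ and $W=(R-1)/L_1$. For small $\varepsilon$ we have $W\le\log(1/\delta)$, so (4) and (5) hold on $\{w\le W\}$.

**The companion process:** Let $S=\{w\le1\}$, so that $\pi(S^C)\le e^{-R^2/2}$. Let $Y_0$ be a measurably chosen nearest point of $S$ to $X_0$, and let $q_0=\|X_0-Y_0\|$. Write $g=\|\nabla w\|$ and $r=R^2g\,(g-1)_+$. With the Brownian motion of (1), define

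$$dY_t=\big[s(Y_t)+L_1(X_t-Y_t)-R^2(g(Y_t)-1)_+\nabla w(Y_t)\big]dt+\sqrt2\,dB_t,$$

$$dq_t=\big[-\gamma q_t+f(Y_t)+r(Y_t)\big]dt.$$

The attraction term is a feedback coupling of the kind used by Hairer (2002). All coefficients are locally Lipschitz, and $q_t\ge0$.

The noise cancels in $X-Y$. Write $\hat s(X)-s(Y)=\hat s(X)-\hat s(Y)+b(Y)$ and use $\|b\|\le\eta+f$. For almost every $t$,

$$\frac d{dt}\|X_t-Y_t\|\le-\gamma\|X_t-Y_t\|+\eta+f(Y_t)+r(Y_t).$$

Consequently,

$$\|X_t-Y_t\|\le q_t+\eta/\gamma.\tag{12}$$

Let $\Phi_t=w(Y_t)+q_t$ and $\sigma=\inf\{t:\Phi_t\ge W\}$. By (12), the pair $(Y,q)$ does not explode before $\sigma$.

**A drift inequality:** On $[0,W]$, define

$$\beta(x)=L_1(W-x)\min\{1,(2L_1x-1)_+\},\qquad\Psi(x)=\int_0^x\exp\Big(\int_0^{x'}\beta\Big)dx'.$$

Then $0\le\beta\le R$, $\Psi''=\beta\Psi'$, and $x\le\Psi(x)\le x\Psi'(x)$. By Itô's formula, the drift of $\Psi(\Phi_t)$ before $\sigma$ is

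$$\Psi'(\Phi)\big[\mathcal Aw+f-\gamma q+L_1\langle X-Y,\nabla w\rangle+r(1-g)+\beta(\Phi)g^2\big],$$

where the functions on $\mathbb R^d$ are evaluated at $Y_t$. The term $r(1-g)$ controls the Itô correction:

$$r(1-g)+\beta g^2\le g\big[\beta+\beta(g-1)_+-R^2(g-1)_+^2\big]\le(\beta+\tfrac14)g.$$

By (12), $L_1\|X-Y\|\le L_1\Phi+\frac14$ for small $\varepsilon$. So the drift is at most

$$\Psi'(\Phi)\Big[\mathcal Aw+f+\big(L_1\Phi+\beta(\Phi)+\tfrac12\big)g-\gamma q\Big].$$

There are two cases.

- If $L_1\Phi\le\frac12$, then $\beta(\Phi)=0$, $\Psi(\Phi)=\Phi$, $\Psi'(\Phi)=1$, and the coefficient of $g$ is at most 1. By (4), the drift is at most $e^{-R^2/2}-\gamma\Psi(\Phi)$.
- If $L_1\Phi>\frac12$, the coefficient of $g$ is at most $L_1W+\frac12\le R$. By (5), the bracket is at most $1/R-\gamma\Phi\le-\gamma\Phi/2$.

In both cases the drift is at most $e^{-R^2/2}-\frac\gamma2\Psi(\Phi)$.

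Let $G$ be the event $\{\Phi_0\le(1-\gamma)W\}$. Apply optional stopping, after localization, to $\Psi(\Phi_t)$ and to $e^{\gamma t/2}\Psi(\Phi_t)$. Since $q_t\le\Psi(\Phi_t)$, we obtain

$$\mathbb P(G,\ \sigma\le T)\le\frac{\Psi((1-\gamma)W)+Te^{-R^2/2}}{\Psi(W)},\tag{13}$$

$$\mathbb E[q_t;\ G,\ \sigma>t]\le e^{-\gamma t/2}\Psi(W)+\tfrac2\gamma e^{-R^2/2}.\tag{14}$$

**The two exponents:** Integrating $\beta$ gives

$$\log\Psi'(x)=\tfrac{L_1}2\big(W^2-(W-x)^2\big)+O(R)$$

uniformly on $[0,W]$. For $x\ge1$ we have $\Psi'(x-1)\le\Psi(x)\le x\Psi'(x)$, so the same formula holds for $\log\Psi(x)$. Since $R=o(\log(1/\varepsilon))$, we get $\Psi(W)=\varepsilon^{-p'/L_1+o(1)}$. Then (13) becomes

$$\mathbb P(G,\ \sigma\le T)\le\varepsilon^{\gamma^2p'/L_1-o(1)}+T\varepsilon^{p'(1+1/L_1)-o(1)}.\tag{15}$$

Next, $\Phi_0\le1+\mathrm{dist}(X_0,S)$. Warmness and Lemma 7 with $j=\lfloor(1-\gamma)W\rfloor-1$ give

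$$\mathbb P(G^C)\le M\varepsilon^{p'(1+(1-\gamma)^2/L_1)^2-o(1)}.\tag{16}$$

**Close to $\pi$:** Put $T'=T-t_0-1$. The Markov property of $X$ at times $u\in[T'-1,T']$ gives

$$|\mathbb E\varphi(X_T)-\pi(\varphi)|\le\mathbb E\int_{T'-1}^{T'}D^*(X_u)\,du.$$

On $\{\sigma>T'\}$, the Lipschitz bound on $D^*$ and (12) give

$$D^*(X_u)\le3\eta+f(Y_u)+(L+1)(q_u+\eta/\gamma).$$

By the equation for $q$, both $q_u$ and $\int_{T'-1}^{T'}f(Y_u)\,du$ are at most $e^\gamma q_{T'}$. Since $D^*\le1$,

$$|\mathbb E\varphi(X_T)-\pi(\varphi)|\le\mathbb P(G^C)+\mathbb P(G,\ \sigma\le T)+C\varepsilon^\gamma+C\,\mathbb E[q_{T'};\ G,\ \sigma>T'].$$

By (14), the last term is $O(\varepsilon^{p'})$ once $T$ exceeds a large enough multiple of $\log(1/\varepsilon)$.

As $\gamma\to0$, the exponents attached to $T$ in (15) and to $M$ in (16) tend to $p\kappa$ and $p\kappa^2$. Choose $\gamma$ so that both are within $\zeta/2$ of these limits, and then take $\varepsilon_0$ small. The remaining terms total at most $\varepsilon^c$. No constant depends on $\varphi$, $\pi$ or $d$. ∎

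### 6.2 Proof of Theorem 2

**Lipschitz $\hat s$ and small $L^p$ error:** Almost everywhere, the Jacobian of $\hat s$ is diagonal with entries in $\{-1,L\}$. This gives both Lipschitz claims. For $Z\sim N(0,1)$ and large $R$,

$$\|b\|_p^p=2(1+L)^p\,\mathbb E(Z-R)_+^p\le2(1+L)^pe^{-R^2/2}\int_0^\infty t^pe^{-Rt}\,dt\le e^{-R^2/2}=\varepsilon^p.\tag{17}$$

**No return:** The first coordinate of (1) is autonomous. While $\xi=|x_1|-\kappa R$ is positive, it solves $d\xi=L\xi\,dt+\sqrt2\,dB$ for a one-dimensional Brownian motion. Thus $e^{-Lt}\xi_t$ is a continuous martingale with total quadratic variation at most $1/L$. From $\xi_0\ge h>0$, it reaches 0 with probability at most $e^{-Lh^2/2}$. So every initialization supported on $\{|x_1|\ge\kappa R+h\}$ satisfies

$$\mathrm{TV}(\mathcal L(X_T),\pi)\ge1-e^{-Lh^2/2}-2e^{-R^2/2}\quad\text{for all }T\ge0.\tag{18}$$

**Cold starts fail:** Let $a=\kappa R+\sqrt R$, and initialize at $\pi$ conditioned on $\{x_1\ge a\}$. Its warmness is $1/\mathbb P(Z\ge a)=\varepsilon^{-p\kappa^2-o(1)}$. Apply (18) with $h=\sqrt R$.

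**Long runs fail:** The first coordinate has drift $-U'$, where

$$U(x)=\begin{cases}x^2/2,&|x|\le R,\\ \kappa R^2/2-L(|x|-\kappa R)^2/2,&|x|>R.\end{cases}$$

For any even potential $U$, the mean exit time from $(-a,a)$ starting at $x$ is

$$\int_{|x|}^ae^{U(y)}\int_0^ye^{-U(z)}\,dz\,dy.\tag{19}$$

Here $0\le U\le\kappa R^2/2$ on $[-a,a]$, so (19) is at most $a^2\varepsilon^{-p\kappa}$. By Markov's Inequality, the process has exited by time $\varepsilon^{-p\kappa-\zeta}$ with probability $1-o(1)$. By the strong Markov property and the no-return bound, it then stays in $\{|x_1|>\kappa R\}$ with probability $1-o(1)$. This set has $\pi$-measure $o(1)$.

**No algorithm does better:** We use the two-Gaussian construction of Gu et al. (2026), with the steepest permitted interpolation and a common warm start. Let

$$\tilde s(x)=-x+(1+L)\max\{-R/L,\min\{x_1,R/L\}\}\,e_1,\qquad\nu\propto\min(\pi_+,\pi_-).$$

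The Jacobian again has diagonal entries in $\{-1,L\}$. The field $\tilde s$ differs from the score of $\pi_+$ by at most $(1+L)(R/L-x_1)_+$. Under $\pi_+$, this has the law of $(1+L)(Z-R)_+$, so (17) applies. The case of $\pi_-$ is symmetric.

Finally, $\int\min(\pi_+,\pi_-)=2\mathbb P(Z\ge\kappa R)=\varepsilon^{p\kappa^2+o(1)}$. This gives the warmness of $\nu$ and shows that $\mathrm{TV}(\pi_+,\pi_-)=1-o(1)$. The Triangle Inequality completes the proof. ∎

### 6.3 Proof of Corollary 3

Put $\varepsilon=e^{-A\|\mu\|^2}$, and note that $A_*=1/(2p\kappa^2)$.

Suppose $A<A_*$. Use the field of Theorem 2 in coordinates centered at $\mu$, with first axis along $-\mu$. Then $\kappa R=\sqrt{A/A_*}\,\|\mu\|$. Put $h=(\|\mu\|-\kappa R)/2$. The first coordinate of $X_0$ is at least $\kappa R+h$ except with probability $e^{-h^2/2}$. Now apply (18).

Suppose $A>A_*$. Choose $\iota>0$ and $\zeta\in(0,1)$ with $A(p\kappa^2-\zeta)>\frac12+\iota$. The logarithm of the initial density relative to $\pi$ is $\|\mu\|^2/2-\langle x,\mu\rangle$. It exceeds $(\frac12+\iota)\|\mu\|^2$ with initial probability at most $e^{-\iota^2\|\mu\|^2/2}$. Conditioned on the complementary event, the initialization is $2e^{(1/2+\iota)\|\mu\|^2}$-warm. Now apply Theorem 1. ∎

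## 7 Proofs for Subsection 3.3

For the upper bounds we may assume that $b$ is bounded. Indeed, multiplying $b$ by a cutoff in $[0,1]$ does not increase $\|b\|_p$. As the cutoff expands, the laws at time $T$ converge in TV, because (1) does not explode. The time derivatives below are then justified by the semigroup fact in Section 5.

### 7.1 Proof of Theorem 4

**Constructing $\hat s_\varepsilon$:** We use a Doob transform (see Pinsky, 1995). Put $\lambda=\varepsilon^2/4$. Solve $\mathcal Ah=\lambda h$ on expanding balls with boundary value 1, and divide each of these positive solutions by its value at 0. By the Harnack and Schauder estimates, a subsequence converges to a positive $h\in C^2(\mathbb R^d)$ with $\mathcal Ah=\lambda h$. Let $g=\log h$ and

$$\hat s_\varepsilon=s+2\nabla g.$$

Rescale the ball of radius $1/(1+\|x\|)$ about $x$ to unit size. The coefficients of the equation are then bounded and Lipschitz uniformly in $x$. The same estimates give $\|\nabla g(x)\|\le C(1+\|x\|)$, with $C$ depending only on $\pi$ and $\max(\lambda,1)$. Hence (1) does not explode, and Girsanov's Theorem gives

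$$\hat P_t\psi=e^{-\lambda t}h^{-1}P_t(h\psi).\tag{20}$$

**Small $L^2$ error:** We have $\mathcal Ag+\|\nabla g\|^2=\lambda$. Integrate against $\chi^2\pi$, where $\chi\in[0,1]$ is a smooth cutoff. This gives

$$\|\chi\nabla g\|_2^2\le\lambda+2\|\chi\nabla g\|_2\|\nabla\chi\|_2.$$

Letting $\chi\uparrow1$ with $\|\nabla\chi\|_2\to0$ yields $\|\nabla g\|_2^2\le\lambda$. Thus $\|b\|_2\le\varepsilon$.

**Far from $\pi$ for every initialization:** For any closed ball $K$, (20) gives

$$\mathrm{TV}(\mathcal L(X_T),\pi)\ge\pi(K)-\mathbb P(X_0\notin K)-e^{-\lambda T}\,\frac{\max_Kh}{\min_Kh}.$$

Letting $T\to\infty$ and then enlarging $K$ proves the first claim of part 1. As $\varepsilon\to0$, the functions $g$ are locally equi-Lipschitz, vanish at 0, and satisfy $\|\nabla g\|_2\to0$. So they tend to 0 locally uniformly, and the ratio tends to 1. Enlarging $K$ proves the second claim.

**Lower bound from a fresh sample:** Multiply $h$ by a constant so that $\pi(g)=0$. By (PI), $\|g\|_1\le\varepsilon/2$. By (20) and reversibility, an initial density $u_0$ relative to $\pi$ evolves to $e^{-\lambda T}hP_T(u_0/h)$.

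Split the initial density as $1=\min(1,h)+(1-h)_+$. The first part evolves to a density at most $e^{-\lambda T}h$. The second has mass at most $\pi(g_-)$. Therefore

$$1-\mathrm{TV}(\mathcal L(X_T),\pi)\le\pi\big(\min\{1,e^{g-\lambda T}\}\big)+\pi(g_-)\le e^{-\lambda T}+\|g\|_1\le e^{-\lambda T}+\varepsilon/2.$$

**Upper bound for every estimate:** We may assume $\varepsilon<1/5$. For $\varphi:\mathbb R^d\to[0,1]$, put

$$\varphi_t=\hat P_t\varphi,\qquad m_t=\pi(\varphi_t)=\mathbb E\varphi(X_t),\qquad V_t=\mathrm{Var}_\pi(\varphi_t),\qquad E_t=\mathcal E(\varphi_t).$$

We treat short times by variance dissipation, in the spirit of Giapitzakis et al. (2026). Since $|\varphi_t-m_t|\le1$,

$$|m_t'|\le\varepsilon\sqrt{E_t},\qquad V_t'\le-2E_t+2\varepsilon\sqrt{E_t}\le-E_t+\varepsilon^2.$$

By (PI), $V_t\le e^{-t}/4+\varepsilon^2$. Hence $\int_j^{j+1}E_t\,dt\le e^{-j}/4+2\varepsilon^2$. With $t_1=2\log(1/\varepsilon)$, Cauchy–Schwarz gives

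$$\int_0^{t_1}\sqrt{E_t}\,dt\le\sum_{j\ge0}\tfrac12e^{-j/2}+\sqrt2\,\varepsilon\lceil t_1\rceil\le3.$$

We conclude that

$$|m_t-m_0|\le3\varepsilon\ \text{ for }t\le t_1,\qquad V_{t_1}\le(2\varepsilon)^2.\tag{21}$$

This settles $T\le t_1$. For later times, put $\psi_t=\varphi_t+2\varepsilon$. Then

$$\frac d{dt}\pi(\log\psi_t)=\pi\big(\|\nabla\log\psi_t\|^2+b\cdot\nabla\log\psi_t\big)\ge-\varepsilon^2/4.$$

Let $a=\pi(\psi_{t_1})$. We use the inequality $\log(x/a)\ge(x-a)/a-(x-a)^2/(ax)$, together with (21) and $\psi_{t_1}\ge2\varepsilon$. It gives

$$\exp\pi(\log\psi_{t_1})\ge ae^{-2\varepsilon/a}\ge a-2\varepsilon=m_{t_1}.$$

By Jensen's Inequality, for $T\ge t_1$,

$$m_T+2\varepsilon\ge e^{-\varepsilon^2T/4}m_{t_1}\ge e^{-\varepsilon^2T/4}m_0-3\varepsilon.$$

Thus $m_0-m_T\le1-e^{-\varepsilon^2T/4}+5\varepsilon$. Take the supremum over $\varphi$. ∎

### 7.2 Proof of Theorem 5

**Upper bound for $p>2$:** Constants depend only on $p$. Let $\ell=\log(1/\varepsilon)$, and let $u_t$ be the density of $X_t$ relative to $\pi$. Put $\omega(u)=(u-2)_+^p(3-u)_+$, and define $\Gamma$ by $\Gamma''=\omega$ and $\Gamma(0)=\Gamma'(0)=0$. Set $F=\int_0^{u_t}\sqrt\omega\in[0,1]$ and $E=\mathcal E(F)$. Then

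$$\frac d{dt}\pi(\Gamma(u_t))=-E+\pi\big(\omega(u_t)\,u_t\,b\cdot\nabla u_t\big)\le-\tfrac12E+\tfrac92\pi\big(\omega(u_t)\|b\|^2\big).$$

This is nonpositive if $E\ge9\varepsilon^2$, so suppose $E<9\varepsilon^2$. Since $\pi(u_t>2)\le\frac12$, Lemma 6 gives $\pi(F^2)\le3E$. Hence $\pi(F>\sqrt\varepsilon)\le27\varepsilon$. A second use of Lemma 6 gives $\pi((F-\sqrt\varepsilon)_+^2)\le CE/\ell$.

Let $r=2p^2/(p^2-4)>2$. The pointwise bound

$$F^r\le(2\sqrt\varepsilon)^{r-2}F^2+4(F-\sqrt\varepsilon)_+^2$$

shows that $\pi(F^r)\le CE/\ell$. Also $\omega(u_t)\le CF^{2p/(p+2)}$. By Hölder's Inequality, and then maximizing over $E$,

$$\frac d{dt}\pi(\Gamma(u_t))\le-\tfrac12E+C\varepsilon^2(E/\ell)^{1-2/p}\le C\varepsilon^p\ell^{1-p/2}=C/T_p.$$

Since $\Gamma(1)=0$ and $\Gamma(u)\ge\Gamma'(3)(u-3)_+$, we obtain $\pi((u_t-3)_+)\le Ct/T_p$.

Because $\|b\|_2\le\varepsilon$, (21) applies and settles $T\le t_1$. For $T>t_1$,

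$$|m_T-m_{t_1}|=\big|\pi\big(u_{T-t_1}(\varphi_{t_1}-m_{t_1})\big)\big|\le3\sqrt{V_{t_1}}+\pi\big((u_{T-t_1}-3)_+\big)\le6\varepsilon+CT/T_p.$$

Adding $|m_{t_1}-m_0|\le3\varepsilon$ proves the claim.

**Lower bound for $p>2$:** Take $b(x)=2x_1\min\{1,R(|x_1|-R)_+\}\,e_1$. Then $\|b\|_p^p\le CR^{p-1}e^{-R^2/2}$. Choose $R$ large so that the right side equals $\varepsilon^p$. Thus $R^2\sim2p\ell$.

The potential $U$ of the first coordinate is even and equals $x^2/2$ on $[0,R]$. It satisfies $|U'|\le2R$ on $[R,R+1]$, and $U'\le-R$ beyond $R+1/R$. Hence

$$\int_0^{R+1}e^{-U}\le C,\qquad\int_0^{R+1}e^U\le Ce^{R^2/2}/R\le CT_p.$$

By (19), the mean time to reach $\{|x_1|\ge R+1\}$ is at most $CT_p$. From there, comparison with Brownian motion of drift $R$ bounds the probability of ever returning to $\{|x_1|\le R+1/R\}$ by $e^{1-R}$. That set has $\pi$-measure $1-o(1)$, so Markov's Inequality gives the claim.

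**Lower bound for $p<2$:** We use many thin wells, as in the crushed ice problem of Rauch and Taylor (1975). Choose a centered cube $Q$ with $\pi(Q^C)\le\varepsilon/2$, and a smooth compactly supported $\chi\in[0,1]$ equal to 1 on $2Q$. Let $\psi:\mathbb R^2\to[0,1]$ be smooth, equal to 1 on the unit disc, and supported in the disc of radius 2. For small $a>0$, put $r=a^{3/(2-p)}$ and

$$G(x)=2\log(1/r)\,\chi(x)\sum_{z\in a\mathbb Z^2}\psi\Big(\frac{(x_1,x_2)-z}r\Big),\qquad\hat s=s+\nabla G.$$

Constants below do not depend on $a$ or $T$. The set $A=\{G=0\}$ satisfies $\pi(A^C)\le Cr^2/a^2\to0$. Also

$$\|\nabla G\|_p^p\le Cr^{2-p}a^{-2}\log^p(1/r)=Ca\log^p(1/r)\to0.$$

The semigroup $\hat P_t$ is symmetric on $L^2(e^G\pi)$, where $1_A$ has norm at most 1. For $\phi=\hat P_T1_A$, the spectral theorem gives

$$\pi(\phi^2e^G)\le1,\qquad\pi(\|\nabla\phi\|^2e^G)\le1/T.\tag{22}$$

For concentric planar discs $D_r\subset D_a$ of radii $r$ and $a$, we have

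$$\int_{D_a}\phi^2\le C\frac{a^2}{r^2}\int_{D_r}\phi^2+Ca^2\log(2a/r)\int_{D_a}\|\nabla\phi\|^2.$$

To see this, compare $\phi$ at radii $t\in[r,a]$ and $t'\in[r/2,r]$ on the same ray. By Cauchy–Schwarz, the squared difference is at most $\log(2a/r)\int_0^a\|\nabla\phi\|^2\rho\,d\rho$. Then average over $t'$ and integrate over $t$ and the angle.

Apply this inequality to the discs centered on $a\mathbb Z^2$, which cover the plane with bounded overlap, and integrate over the other coordinates. On $2Q$, the target is comparable to Lebesgue measure, and $e^G=r^{-2}$ on the small discs. So (22) gives

$$\pi(\phi^21_Q)\le Ca^2\big(1+\log(1/a)/T\big).$$

Hence $\mathbb P(X_T\in A)=\pi(\phi)\le\varepsilon/2+o(1)$ as $a\to0$, uniformly in $T\ge\varepsilon$. Since $\pi(A)\to1$, any small enough $a$ gives the claim. ∎
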